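# Is a Random Hidden Layer as Stable as a Designed One? An Exact Law for Polynomial Extreme Learning Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—An extreme learning machine (ELM) draws its hidden parameters at random and solves only for the output weights. With the activation $(w\cdot x+b)^s$ in $d$ variables, $N=\binom{s+d}{d}$ random neurons are known to be linearly independent, but this says nothing about the size of the weights needed to use them. For fixed $d$ and $s\to\infty$, we prove the following: 1) if $N$ parameters are drawn independently from a distribution with a Hölder continuous Monge–Ampère potential, such as any bounded density of bounded support, then their weighted Vandermonde determinant is maximal to leading exponential order, and every Lagrange polynomial follows that potential; 2) if the parameter set also has a Hölder continuous extremal function, as convex bodies do, then the growth of the output weights needed to reproduce all trained networks has an exact exponential rate, which vanishes only for the equilibrium distribution; and 3) on such sets, interpolation at exactly $N$ independent equilibrium points has Lebesgue constant at most $\exp(Cs^{1-c})$ with high probability. When both inputs and neurons are drawn in this way, the smallest singular value of the hidden layer output matrix is within such a factor of the best possible.**

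***Index Terms*—Extreme learning machine (ELM), Lebesgue constant, Monge–Ampère equation, random assignment, weak regularity.**

## I. Introduction

A learning system is useful only if its hypothesis space contains a good estimator and that estimator can be computed stably. Feedforward neural networks (FNNs) search for it by adjusting all connections. The extreme learning machine (ELM) [2] freezes the hidden parameters at random values, which leaves a linear problem.

Liu, Lin, Fang, and Xu [1] asked whether this simplification is feasible. For the activation $(w\cdot x+b)^s$, they showed that the hidden layer output matrix has full column rank almost surely, a property they call weak regularity. (This requires the number of neurons to be at most $N=\binom{s+d}{d}$.) Hence $N$ random neurons span all polynomials of degree at most $s$. They closed by asking how the random assignment affects an ELM, and which assignment is best.

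Rank cannot answer these questions, since all densities give the same rank and the same hypothesis space. The differences are quantitative, and they lead to three questions.

(Q1) How much larger must the output weights of an ELM be than those of a trained FNN representing the same function?

(Q2) Which random assignment minimizes this loss, and how many neurons do other assignments need?

(Q3) Is a random hidden layer output matrix closer to singular than the best designed one?

Recent work on random features gives Sobolev approximation rates with logarithmic oversampling [3] and lower bounds for condition numbers [4]. It does not determine these losses. As explained in Section II, they are governed by polynomial interpolation at random nodes.

In one variable the Vandermonde determinant factors, and logarithmic potential theory applies; see [5] for the classical theory and [6] for recent sharp estimates. In several variables, subexponential Lebesgue constants force an asymptotically maximal determinant, which forces the nodes to follow the equilibrium measure [7], [8]. The converses fail. For $d\ge2$, nodes on $s$ parallel hyperplanes can have any limiting distribution, although their determinant is zero.

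The stability results for independent nodes that we know use at least order $N\log N$ of them [9]–[11]. Fekete points and the dependent sampling scheme of [12] need only $N$ nodes, but they are computed anew for each degree. On some convex bodies, no array of $N+o(N)$ nodes is uniformly stable [13]. Berman [14] described the determinants of the best configurations near a given distribution. The corresponding convergence of the mean under independent sampling appears as a hypothesis in his work on Kähler–Einstein metrics [15]. Theorem 1 below supplies that estimate for projective space.

The aim of this paper is to answer (Q1)–(Q3) on the exponential scale in $s$, under the Hölder assumptions of Section II. Our main result is that exactly $N$ independent nodes behave, in every dimension, as the univariate theory suggests, with the logarithmic potential replaced by the solution of a complex Monge–Ampère equation.

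Section II introduces the model. Section III proves the two theorems on random nodes. Section IV applies them to (Q1)–(Q3), and Section V concludes the paper.

## II. Polynomial ELM: Model and Algorithm

Let $X\subset\mathbf R^d$ and $K\subset\mathbf R^{d+1}$ be compact sets of inputs and hidden parameters. For $\beta=(w,b)\in K$, put $\phi(\beta,x)=(w\cdot x+b)^s$. Let $\mathcal P_s$ be the space of complex homogeneous polynomials of degree $s$ in $d+1$ variables. Its dimension is $N=N_s=\binom{s+d}{d}$.

### A. ELM Algorithm and Amplification Factor

Given samples $(x_j,y_j)_{j=1}^m$ and a distribution $\mu$ on $K\setminus\{0\}$:

Step 1: Draw $\beta_1,\dots,\beta_n$ independently from $\mu$.

Step 2: Form $H=(\phi(\beta_i,x_j))_{j,i}$.

Step 3: Set $\alpha=H^\dagger\mathbf y$ and $f_{\rm ELM}=\sum_i\alpha_i\phi(\beta_i,\cdot)$.

Define the *amplification factor*

$$\Lambda=\sup_{0\ne F\in\mathcal P_s}\frac{\max_K|F|}{\max_{i\le n}|F(\beta_i)|}.\tag{1}$$

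The polynomial identity $\phi(\beta,\cdot)=\sum_i\alpha_i\phi(\beta_i,\cdot)$ holds exactly when $F(\beta)=\sum_i\alpha_iF(\beta_i)$ for all $F\in\mathcal P_s$. By duality, $\Lambda$ is therefore the least constant with the following property. *Every FNN $\sum_la_l\phi(\beta_l',\cdot)$ with $\beta'_l\in K$, of any width, equals an ELM network with $\|\alpha\|_1\le\Lambda\|a\|_1$.*

If $n=N$ and there are Lagrange polynomials $\ell_i\in\mathcal P_s$ with $\ell_i(\beta_j)=\delta_{ij}$, then $\Lambda=\max_K\sum_i|\ell_i|$. For $K=W\times\{1\}$, this is the Lebesgue constant for interpolation of total degree $s$ on $W$. Definition (1) also makes sense for $K\subset\mathbf C^{d+1}$, and we allow this case.

### B. Potential of a Random Assignment

Standard facts of pluripotential theory can be found in [16]. Let $\mathbf P$ be complex projective $d$-space, with its points represented by unit vectors. Let $\omega$ be the Fubini–Study form, normalized so that $\mathrm{vol}=\omega^d$ is a probability measure. For functions on $\mathbf P$, $\|\cdot\|_1$ is the norm of $L^1(\mathrm{vol})$.

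Let $\mathcal U$ be the class of functions $u\not\equiv-\infty$ on $\mathbf P$ whose lift

$$\tilde u(\beta)=u([\beta])+\log|\beta|$$

is plurisubharmonic on $\mathbf C^{d+1}$. It contains $u_F=s^{-1}\log|F|$ for every nonzero $F\in\mathcal P_s$. A bounded $u\in\mathcal U$ has a Monge–Ampère measure $\mathrm{MA}(u)=(\omega+dd^cu)^d$ of mass one.

We call a measure $\lambda$ on $\mathbf P$ *tame* if $\lambda\le C\,\mathrm{MA}(v)$ for some Hölder continuous $v\in\mathcal U$. Sums of tame measures are tame, since $\mathrm{MA}(\frac{v+v'}2)\ge2^{-d}(\mathrm{MA}(v)+\mathrm{MA}(v'))$. An assignment is tame if its projection to $\mathbf P$ is tame. By Lemma 3 below, that projection then equals $\mathrm{MA}(u)$ for a Hölder continuous $u$, unique up to a constant. We call $u$, or its lift $U=\tilde u$, the *potential* of the assignment.

The extremal function of $K$ is

$$u_K=\sup\{v\in\mathcal U:\ \tilde v\le0\text{ on }K\},\qquad U_K=\tilde u_K.$$

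We call $K$ *regular* if $u_K$ is Hölder continuous. By balayage, $\mathrm{MA}(u_K)$ is then carried by the projection of $K\cap\{U_K=0\}$. An *equilibrium assignment* is a distribution on $K\cap\{U_K=0\}$ whose projection is $\mathrm{MA}(u_K)$. For real $K$, it is unique apart from the signs of the vectors $\beta$.

For compact $W\subset\mathbf C^k$, let $V_W$ be its pluricomplex Green function and $\mu_W$ its equilibrium probability measure. We call $W$ a *Hölder set* if $V_W\le C\operatorname{dist}(\cdot,W)^\vartheta$ near $W$ for some $\vartheta>0$. Real convex bodies are Hölder sets [17].

*Lemma 1:*

1) Every compact convex $K$ that spans $\mathbf R^{d+1}$ is regular.

2) If $W\subset\mathbf C^d$ is a Hölder set, then $W\times\{1\}$ is regular, and its equilibrium assignment is $\mu_W$.

3) Every bounded density of bounded support, on $\mathbf R^{d+1}$ or on $\mathbf R^d\times\{1\}$, is tame.

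*Proof:* Let $v\in\mathcal U$ with $\tilde v\le0$ on $K$. In case 1), $\tilde v\le0$ on the convex body $K'=\operatorname{conv}(K\cup\{0\})$, so $\tilde v\le V_{K'}$. In case 2), $\tilde v(w,b)\le\log|b|+V_W(w/b)$. In both cases, $\tilde v\circ g\le C\|g-I\|^\vartheta$ on $K$ for unitary $g$ near $I$. Hence $u_K\circ g\le u_K+C\|g-I\|^\vartheta$, which gives Hölder continuity. In case 2), homogenization also gives $U_K(w,1)=V_W(w)$.

If $K$ is the real unit ball, then $\mathrm{MA}(u_K)$ is carried by real projective space and is orthogonally invariant. It is therefore the uniform measure there. The projections in 3) are bounded by multiples of this measure. ∎

## III. Do Independent Neurons Form a Stable Basis?

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d$ and on the fixed sets and measures, and never on $s$. We may assume that $s$ is large.

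We will use the following known results.

*Lemma 2:*

1) (Skoda's estimate [16].) If $\psi\in\mathcal U$ and $\sup\psi=0$, then $\int e^{-c\psi}d\mathrm{vol}\le C$. If $\psi\le0$ is plurisubharmonic on $\{|\zeta|<2\}\subset\mathbf C^d$ with mean at least $-1$, then $\int_{|\zeta|<1}e^{-c\psi}\le C$.

2) (Integration by parts [16].) For $\psi\in\mathcal U$ and bounded $u,v\in\mathcal U$,
$$\Big|\int\psi\,d(\mathrm{MA}(u)-\mathrm{MA}(v))\Big|\le2d\|u-v\|_\infty.$$

3) (Błocki [18].) For $u,v\in\mathcal U$ bounded by $M$,
$$\|\nabla(u-v)\|_{L^2}^2\le C_M\Big(\int(v-u)\,d(\mathrm{MA}(u)-\mathrm{MA}(v))\Big)^{2^{1-d}}.$$

4) (Kołodziej [19]; Eyssidieux, Guedj, and Zeriahi [20, Secs. 2–3].) Suppose that $\int e^{-c\psi}d\lambda\le C$ whenever $\psi\in\mathcal U$ and $\sup\psi=0$. Then each probability measure $\mu\le\lambda$ equals $\mathrm{MA}(u)$ for a unique continuous $u\in\mathcal U$ with $\sup u=0$. Moreover, $\|u\|_\infty\le C$, and every $\psi\in\mathcal U$ bounded by $M$ satisfies
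$$\sup(\psi-u)\le C_M\Big(\int(\psi-u)_+\,d\mu\Big)^{c}.\tag{2}$$
The constants are uniform in $\mu$.

The hypothesis in 4) implies $\lambda\le C\,\mathrm{Cap}^2$, where Cap is the Monge–Ampère capacity. This is the form used in the references.

We also need a smoothing operator. For $0<r\le1/2$, let $\rho_r$ be a smooth, conjugation-invariant bump of mass one and radius $r$ about $I$ in the unitary group. Put

$$\psi_r(z)=\int\psi(gz)\rho_r(g)\,dg,\qquad\int\psi\,d\nu^r=\int\psi_r\,d\nu.$$

This operation preserves $\mathcal U$ and does not increase Hölder seminorms. The density of $\delta_z^r$ and its first three derivatives in $z$ are bounded by $r^{-C}$. The measure $\delta_z^r$ is radial about $z$. In the affine chart centered at $z$, the function $\psi+\frac12\log(1+|\zeta|^2)$ is plurisubharmonic, so

$$\psi_r(z)\ge\psi(z)-Cr^2\qquad(\psi\in\mathcal U).\tag{3}$$

The same inequality holds for the average over the ball $B(z,r)$.

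The next lemma is essentially known [20]–[22]. We prove it because we need uniform constants.

*Lemma 3:* Let $\lambda$ be tame.

1) $\int e^{-c\psi}d\lambda\le C$ whenever $\psi\in\mathcal U$ and $\sup\psi=0$.

2) The potentials of the probability measures $\mu\le\lambda$ are uniformly $\vartheta$-Hölder for some $\vartheta\in(0,1]$. Any two of them satisfy $\|u-u'\|_\infty\le C\|\mu-\mu'\|_{TV}^c$ after a constant is added to $u'$.

3) There is $q>0$ with the following property. If $u$ is such a potential, $\psi\in\mathcal U$, $\psi\le u$, and $\|u-\psi\|_1\le\eta\le1$, then
$$\lambda\{\psi<u-2\eta^q\}\le C\exp(-c\eta^{-q}).$$

*Proof:* Let $\lambda\le C\,\mathrm{MA}(v)$ with $v$ Hölder continuous. Then $\|v-v_r\|_\infty\le Cr^c$ and $\mathrm{MA}(v_r)\le r^{-C}\mathrm{vol}$. For $\psi\ge\psi'$ in $\mathcal U$, Lemma 2(2) gives
$$\int(\psi-\psi')\,d\lambda\le r^{-C}\|\psi-\psi'\|_1+Cr^c.$$
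Optimize $r$, and treat a general pair by comparing each member with $\max(\psi,\psi')$. This yields

$$\int|\psi-\psi'|\,d\lambda\le C\big(\|\psi-\psi'\|_1^c+\|\psi-\psi'\|_1\big).\tag{4}$$

Apply (4) to $\max(\psi,u-\delta)$ and $\max(\psi,u-2\delta)$, where $u\in\mathcal U$ is bounded and $0<\delta\le1$. We obtain

$$\lambda\{\psi<u-2\delta\}\le C\delta^{-1}\mathrm{vol}\{\psi<u-\delta\}^c.\tag{5}$$

Taking $u$ constant and $\delta=1$, we deduce 1) from Lemma 2(1).

Lemma 2(4) now applies. By Lemma 2(3) with $v=0$, we have $\|\nabla u\|_{L^2}\le C$, so $\|u\circ g-u\|_1\le C\|g-I\|$ for unitary $g$. Then (4) and (2) give $u\circ g-u\le C\|g-I\|^\vartheta$. Lemma 2(3) and the Poincaré inequality give $\|u-u'\|_1\le C\|\mu-\mu'\|_{TV}^c$ after a constant is added. Applying (4) and (2) in both directions completes 2).

For 3), we may assume that $\eta$ is small. Put $r=\eta^{1/(2d+\vartheta)}$ and $\delta=r^{\vartheta/2}$. On the ball $|\zeta|<2r$ of the affine chart centered at $z$, consider
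$$h=\psi+\tfrac12\log(1+|\zeta|^2)-u(z)-C_1r^\vartheta.$$
For large $C_1$, this plurisubharmonic function satisfies $\psi-u-Cr^\vartheta\le h\le\psi-u\le0$. Its mean is at least $-C\eta r^{-2d}-Cr^\vartheta\ge-Cr^\vartheta$. After rescaling, Lemma 2(1) shows that $\{\psi<u-\delta\}$ has volume at most $Cr^{2d}e^{-c/\delta}$ in $|\zeta|<r$. Cover $\mathbf P$ by $Cr^{-2d}$ such balls and apply (5). ∎

### A. Main Results

*1) The determinant:* For a basis $e_1,\dots,e_N$ of $\mathcal P_s$ and $\mathbf z\in\mathbf P^N$, define

$$\Delta_u(\mathbf z)=|\det(e_i(z_j))|\,e^{-s\sum_ju(z_j)},\qquad D_u(\mathbf z)=\log\frac{\max\Delta_u}{\Delta_u(\mathbf z)}\ge0.$$

The *deficiency* $D_u$ does not depend on the basis. It vanishes exactly at the weighted Fekete configurations.

*Theorem 1:* Let $\lambda$ be tame. There are $c_0\in(0,1/2]$ and $C$ such that the following holds for every probability measure $\mu\le\lambda$, with potential $u$. If $z_1,\dots,z_N$ are drawn independently from $\mu$, then

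$$E\,D_u\le CNs^{1-c_0},\qquad \operatorname{Prob}\{D_u>CNs^{1-c_0}\}\le C\exp(-s^{c_0}).$$

*Proof:* Let $r=s^{-a}$, where $a>0$ is a small constant. Put $v=(1-r)u_r$ and $\nu=\mathrm{MA}(v)$. Then $\|v-u\|_\infty\le Cr^\vartheta$. Choose the basis orthonormal in $L^2(e^{-2sv}\nu)$, and let $T=\sum_i|e_i|^2e^{-2sv}$.

*Step 1: An upper bound for $T$.* We use the local Morse inequality of [23] in quantitative form. In the affine chart centered at $z$,
$$2v+\log(1+|\zeta|^2)=2\operatorname{Re}h(\zeta)+Q(\zeta)+O(r^{-C}|\zeta|^3),$$
where $h$ is a holomorphic polynomial and $Q\ge r|\zeta|^2$ is a Hermitian form. On the ellipsoid $\{Q\le s^{-5/6}\}$, the remainder multiplied by $s$ is $O(r^{-C}s^{-1/4})$. The Lebesgue density of $\nu$ there is $d!\pi^{-d}\det Q\,(1+O(r^{-C}s^{-1/4}))$.

Apply the submean inequality to $|F(\zeta,1)e^{-sh(\zeta)}|^2$ on this ellipsoid, with the weight $e^{-sQ}$. The weight has integral $\pi^ds^{-d}(\det Q)^{-1}(1+O(1/s))$. Thus
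$$|F(z)|^2e^{-2sv(z)}\le(1+r^{-C}s^{-1/4})\frac{s^d}{d!}\int|F|^2e^{-2sv}d\nu.$$
Since $s^d/d!\le N$ and $\int T\,d\nu=N$, it follows for small $a$ that

$$T\le2N,\qquad\int|T/N-1|\,d\nu\le r^{-C}s^{-1/4}.\tag{6}$$

In particular, Hadamard's inequality gives $\max\Delta_v^2\le(2N)^N$.

*Step 2: One good configuration.* Partition $\mathbf P$ into $J\le Cs^{d/2}$ cells $A_k$ of diameter at most $s^{-1/4}$. Choose $t_k\in A_k$ and put $p_k=\nu(A_k)$.

The probability measure $(\Delta_v^2/N!)\,\nu^{\otimes N}$ is a determinantal point process. The number $n_k$ of its points in $A_k$ has mean $\int_{A_k}T\,d\nu$ and variance at most this mean. Hence $\sum_k|n_k-En_k|\le3\sqrt{JN}$ with probability at least $2/3$. Also, $\Delta_v^2\ge N!/2$ with probability at least $1/2$. By (6), some configuration $\mathbf z^*$ therefore satisfies

$$\Delta_v(\mathbf z^*)^2\ge N!/2,\qquad\sum_k|n_k-Np_k|\le Nr^{-C}s^{-1/4}.\tag{7}$$

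*Step 3: Passage to independent points.* For probability measures $\nu_1,\dots,\nu_N$, put
$$\Phi(\nu_1,\dots,\nu_N)=\frac1s\int\log|\det(e_i(z_j))|\,d\nu_1(z_1)\cdots d\nu_N(z_N).$$
This functional is symmetric, and it is affine in each argument. The function $z\mapsto\Phi(\dots,\delta_z,\dots)$ is an average of functions $u_F$. It therefore belongs to $\mathcal U$, unless it is identically $-\infty$.

Consequently, when $\Phi$ is finite, replacing one argument $\nu'$ by $\nu''$ changes it by at most
$$\sup_{\psi\in\mathcal U}\Big|\int\psi\,d(\nu'-\nu'')\Big|.$$
By Lemma 2(1), this supremum is at most $C$ times the uniform distance between the densities of $\nu'$ and $\nu''$.

Start from the finite number $\Phi(\delta_{z_1^*},\dots,\delta_{z_N^*})$ and make five replacements.

(a) Replace each $\delta_{z_j^*}$ by $\delta^r_{z_j^*}$. By (3), $\Phi$ decreases by at most $CNr^2$.

(b) Replace $\delta^r_{z_j^*}$ by $\delta^r_{t_k}$ when $z_j^*\in A_k$. The change is at most $Nr^{-C}s^{-1/4}$.

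(c) Replace every argument by $\bar\nu=\sum_kp_k\delta^r_{t_k}$. The value $\Phi(\bar\nu,\dots,\bar\nu)$ is the expectation of $\Phi$ when each argument independently equals $\delta^r_{t_k}$ with probability $p_k$. The resulting counts $n_k'$ satisfy $E\sum_k|n_k'-Np_k|\le\sqrt{JN}$. By symmetry, at most $\sum_k|n_k-n_k'|$ arguments need to be changed, at a cost of $r^{-C}$ each. By (7), the change is at most $Nr^{-C}s^{-1/4}$.

(d) Replace $\bar\nu$ by $\nu^r$. The change is again at most $Nr^{-C}s^{-1/4}$.

(e) Replace $\nu^r$ by $\mu$. The measure $\nu^r$ is an average of measures $\mathrm{MA}(v\circ g)$ with $\|v\circ g-u\|_\infty\le Cr^\vartheta$. By Lemma 2(2), the change is at most $CNr^\vartheta$.

Put $\mathcal E=r^\vartheta+r^{-C}s^{-1/4}+s^{-\vartheta/4}$. Hölder continuity, (7), and Lemma 2(2) also give
$$\Big|\frac1N\sum_jv(z_j^*)-\int u\,d\mu\Big|\le C\mathcal E.$$
Altogether,
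$$E\log\Delta_u\ge\tfrac12\log(N!/2)-CsN\mathcal E.$$
On the other hand, $\log\max\Delta_u\le\frac N2\log(2N)+CsNr^\vartheta$. Thus $ED_u\le CN+CsN\mathcal E$. For sufficiently small $a$, this proves the bound on the mean.

*Step 4: Concentration.* Reveal the points one at a time. Up to sign, each martingale increment of $D_u/s$ has the form $(\psi-u)(z_j)-\int(\psi-u)\,d\mu$, where $\psi\in\mathcal U$ depends only on the earlier points. By Lemma 3(1), these increments have uniformly bounded conditional exponential moments. Bernstein's inequality gives
$$\operatorname{Prob}\{D_u-ED_u>Ns^{3/4}\}\le\exp(-cNs^{-1/2}).$$
Since $N\ge s$, the theorem follows. ∎

*2) The Lagrange polynomials:* Theorem 1 still allows a few exponentially small singular values. The next lemma is the first step toward excluding them. Multiplication turns one badly sampled polynomial into a large space of such polynomials of slightly higher degree.

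*Lemma 4:* Let $\chi\in\mathcal U$ be $\vartheta$-Hölder, let $2/s\le\varepsilon\le1$, and put $s'=s+\lfloor\varepsilon s\rfloor$ and $N'=N_{s'}$. Suppose that $\mathbf z'\in\mathbf P^{N'}$ has deficiency $D=D_\chi(\mathbf z')$ in degree $s'$. Then every nonzero $F\in\mathcal P_s$ satisfies

$$\max_{\mathbf P}(u_F-\chi)-\max_j(u_F-\chi)(z'_j)\le C\varepsilon\log s+\frac C{\varepsilon^d}\Big(\frac D{sN'}+\frac{\log s}s\Big).$$

The constant depends only on $d$, $\vartheta$, and the Hölder seminorm of $\chi$.

*Proof:* Normalize $\sup\chi=0$. For $G\in\mathcal P_l$, write $\|G\|=\max_{\mathbf P}|G|e^{-l\chi}$. Let $l=s'-s$ and $0\ne G\in\mathcal P_l$. Let $z$ be a maximum point of $u_F-\chi$, and let $r=s^{-1/\vartheta}$.

By (3), the mean of $s(u_F-\chi)$ with respect to $\delta_z^r$ is at least $\log\|F\|-C$. By Jensen's inequality and Lemma 2(1), the mean of $l(u_G-\chi)$ is at least $\log\|G\|-Cl\log s$. Hence
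$$\|FG\|\ge e^{-Cl\log s}\|F\|\,\|G\|.$$
Let $\xi$ be the left side of the asserted inequality, and put $\theta=e^{-s\xi+Cl\log s}$. Every $P\in F\cdot\mathcal P_l$ then satisfies
$$\max_j|P(z_j')|e^{-s'\chi(z'_j)}\le\theta\|P\|.$$

Take a configuration maximizing $\Delta_\chi$ in degree $s'$. Let $L_i$ be its Lagrange basis, normalized so that $L_ie^{-s'\chi}$ equals one at the $i$th node. Maximality and Cramer's rule give $\|L_i\|\le1$. The matrix $M=(L_i(z_j')e^{-s'\chi(z'_j)})_{j,i}$ has $|\det M|=e^{-D}$ and operator norm at most $N'$.

On the coefficient vectors of $F\cdot\mathcal P_l$, its norm is at most $N'\theta$. Hence at least $N_l\ge c\varepsilon^dN'$ of its singular values are at most $N'\theta$, and
$$e^{-D}\le(N')^{N'}\theta^{N_l}.$$
Taking logarithms proves the lemma. ∎

Lemma 4 needs more than $N$ points. We obtain them by adding auxiliary points in a region where the polynomial under study is already small. This is a discrete version of the mass-shifting device in Kołodziej's stability argument [24].

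*Theorem 2:* Let $\beta_1,\dots,\beta_N\in\mathbf C^{d+1}\setminus\{0\}$ be drawn independently from a tame assignment with potential $U=\tilde u$. With probability at least $1-C\exp(-s^c)$, the Lagrange polynomials exist and satisfy, for all $i$ and all $\beta$,

$$|\ell_i(\beta)|\le\exp\{s(U(\beta)-U(\beta_i))+Cs^{1-c}\},\tag{8}$$

$$\|u_{\ell_i}-u+U(\beta_i)\|_1\le Cs^{-c}.\tag{9}$$

*Proof:* Both assertions are unchanged by rescaling the $\beta_i$. We therefore work with $z_i=[\beta_i]$ and write $\mu=\mathrm{MA}(u)$. Apply Theorem 1 and Lemma 3 with $\lambda=\mu+\mathrm{vol}$.

We first prove the following claim. *With probability at least $1-C\exp(-s^c)$, every nonzero $F\in\mathcal P_s$ that vanishes at $z_1,\dots,z_{N-1}$ and is normalized by $\max(u_F-u)=0$ satisfies*

$$\|u-u_F\|_1\le Cs^{-c}.\tag{10}$$

*Step 1: Auxiliary samples.* Put $r=s^{-c_0/(4d^2)}$. Fix a family of $Cr^{-2d}$ balls of radius $r$ that covers $\mathbf P$. They have a common volume $\gamma\asymp r^{2d}$. For each ball $B$ in the family, define
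$$\mu_B=(1-\gamma)\mu+\mathrm{vol}|_B\le\lambda.$$
By Lemma 3(2), its potential $\chi_B$ is uniformly Hölder and can be normalized so that $\|\chi_B-u\|_\infty\le C\gamma^c$.

Let $\varepsilon=\gamma/(4d)$, and define $s'$ and $N'$ as in Lemma 4. Then $N'\le(1+\varepsilon)^dN\le(1+\gamma/2)N$.

Extend $z_1,\dots,z_{N-1}$ to an infinite independent sequence with law $\mu$. Construct $N'$ points successively as follows. With probability $1-\gamma$, take the next unused $z_i$. Otherwise, take a new uniform point of $B$. The resulting configuration $\mathbf z^B$ is an independent sample from $\mu_B$.

The expected number of points $z_i$ used is at most $(1-\gamma/2)N$. By Hoeffding's inequality, at most $N-1$ are used, except with probability $\exp(-c\gamma^2N)\le\exp(-cs^{1/2})$. Apply Theorem 1 in degree $s'$ and take a union bound over the balls. With probability at least $1-C\exp(-s^c)$, every $B$ satisfies

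$$\mathbf z^B\subset\{z_1,\dots,z_{N-1}\}\cup B,\qquad D_{\chi_B}(\mathbf z^B)\le CN's^{1-c_0}.\tag{11}$$

*Step 2: Choice of the ball.* Assume (11). Let $F$ be as in the claim, and put $\eta=\|u-u_F\|_1$. The function $u-u_F$ is nonnegative, and its average over some ball $B(z,r)$ is at least $\eta$.

If $t\in B(z,2r)$, then $B(z,r)\subset B(t,3r)$. The ball version of (3) and Hölder continuity give
$$(u_F-u)(t)\le\operatorname*{avg}_{B(t,3r)}(u_F-u)+Cr^\vartheta\le-c\eta+Cr^\vartheta.$$
Choose a ball $B$ of the family containing $z$, so that $B\subset B(z,2r)$. By (11), each point of $\mathbf z^B$ is a zero of $F$ or lies in $B$. The left side in Lemma 4, for $\chi_B$ and $\mathbf z^B$, is thus at least $c\eta-Cr^\vartheta-C\gamma^c$. That lemma yields
$$\eta\le C\big(r^\vartheta+\gamma^c+\varepsilon\log s+\varepsilon^{-d}s^{-c_0}\big).$$
Since $\varepsilon^{-d}\le Cs^{c_0/2}$, this proves (10).

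*Step 3: The omitted point.* By Theorem 1, the determinant is nonzero almost surely. Let $F_i$ be the determinant regarded as a function of its $i$th point, normalized by $\max(u_{F_i}-u)=0$. It vanishes at the other $N-1$ points and is independent of $z_i$.

By the claim, $F_i$ satisfies (10) outside an event of probability $C\exp(-s^c)$. Conditioning on the other points and applying Lemma 3(3), we find that
$$-Cs^{-c}\le(u_{F_i}-u)(z_i)\le0$$
outside another such event. Take a union bound over $i\le N$. Since $\ell_i=F_i/F_i(\beta_i)$, both (8) and (9) follow. ∎

### B. Remarks

1) Theorem 2 uses exactly $\dim\mathcal P_s$ points, and their distribution does not depend on $s$. The failure probabilities are summable. Hence the bounds hold almost surely for all large $s$, however the samples for different degrees are coupled. In particular, the nodes may be the initial segments of one infinite sequence.

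2) In one variable, the polynomial vanishing at $N-1$ nodes is a known product. In several variables there is no such formula. Estimate (10) shows that its normalized logarithm nevertheless converges to the potential of the sampling distribution.

3) The exponent $c$ obtained here is small, and we do not claim that it is optimal. All constants depend on $d$.

## IV. What Is the Best Random Assignment?

### A. Exact Growth of the Output Weights

The following theorem answers (Q1) and the first part of (Q2).

*Theorem 3:* Let $K$ be regular, let $\mu$ be a tame assignment on $K$ with potential $U$, and let $n=N$. With probability at least $1-C\exp(-s^c)$,

$$\Big|\frac{\log\Lambda}s-\Big(\max_KU-\min_iU(\beta_i)\Big)\Big|\le Cs^{-c}.\tag{12}$$

Consequently, almost surely,

$$\lim_{s\to\infty}\frac{\log\Lambda}s=\kappa(\mu):=\max_KU-\inf_{\operatorname{supp}\mu}U\in[0,\infty].\tag{13}$$

Moreover, $\kappa(\mu)=0$ if and only if $\mu$ is an equilibrium assignment. In that case, $\Lambda\le\exp(Cs^{1-c})$ on the event (12).

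*Proof:* Summing (8) over $i$ gives the upper bound in (12).

For the lower bound, let $i$ minimize $U(\beta_i)$, and put $M=s^{-1}\log\max_K|\ell_i|$. By the definition of $u_K$, we have $u_{\ell_i}\le M+u_K$. Hence
$$h:=u-U(\beta_i)-M-u_K\le u-U(\beta_i)-u_{\ell_i},$$
and (9) gives $\|h_+\|_1\le Cs^{-c}$. The Hölder seminorm of $h$ is bounded independently of $s$. Therefore $\max h\le Cs^{-c}$, with a smaller $c$. Since $U_K\le0$ on $K$, it follows that
$$\max_KU\le U(\beta_i)+M+Cs^{-c}.$$
As $\Lambda\ge e^{sM}$, this proves (12).

Every open set meeting $\operatorname{supp}\mu$ is missed by the sample with probability at most $(1-p)^N$ for some $p>0$. The Borel–Cantelli lemma now gives (13).

For an equilibrium assignment, we may take $U=U_K$. This function vanishes on $\operatorname{supp}\mu$ and is nonpositive on $K$, so $\kappa(\mu)=0$.

Conversely, suppose that $\kappa(\mu)=0$, and normalize $\max_KU=0$. Then $u\le u_K$. On $\operatorname{supp}\mu$ we have $U_K\le0=U$, so (2) gives $u_K\le u$. Thus $U=U_K$, and $\mu$ is an equilibrium assignment. ∎

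If $K$ is the Euclidean unit ball, the best assignment is uniform on its boundary sphere. If $K=[-1,1]^d\times\{1\}$, it gives the coordinates of $w$ independent arcsine laws [25]. For $d=1$ and uniform $w\in[-1,1]$, formula (13) gives $\kappa=\log2$, the classical rate for equally spaced nodes. For the uniform assignment on $[0,1]^{d+1}$ used in [1], it gives $\kappa=\infty$, because that assignment produces arbitrarily short vectors $\beta$.

### B. Number of Hidden Neurons

Additional neurons can compensate for a poor assignment. The next theorem gives the exact threshold when the bias is normalized to one.

*Theorem 4:* Let $K=W\times\{1\}$ for a Hölder set $W$, and let $\mu$ be any probability measure on $W$. Put
$$\tau^*=\inf\{t:\mu_W\le t\mu\}\in[1,\infty].$$
Suppose that $n/N\to\tau<\infty$. If $\tau>\tau^*$, then $s^{-1}\log\Lambda\to0$ almost surely. If $\tau<\tau^*$, then $\liminf s^{-1}\log\Lambda>0$ almost surely.

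*Proof:* Let $\tau^*<t<\tau$. Then $\mu$ is a mixture in which $\mu_W$ has weight $1/t$. Except with probability $Ce^{-cN}$, the sample contains at least $N$ independent draws from this component. Since $\Lambda\ge1$ and additional points do not increase $\Lambda$, Theorem 3 proves the first assertion.

For the second, Hoeffding's inequality and the Borel–Cantelli lemma show that the empirical measure of the sample converges weakly to $\mu$ almost surely. Suppose that $\log\Lambda=o(s)$ along a subsequence. Select $N$ sample points with the largest determinant. Their Lagrange polynomials are bounded by one on the sample, and hence by $\Lambda$ on $K$. Their determinant is therefore at least $(N\Lambda)^{-N}$ times the maximum over $K^N$.

Berman, Boucksom, and Witt Nyström [8] proved that configurations whose determinants are maximal up to a factor $e^{o(sN)}$ have empirical measures converging to $\mu_W$. The empirical measure of the selected points is at most $n/N$ times that of the whole sample. Thus $\mu_W\le\tau\mu$, which contradicts $\tau<\tau^*$. ∎

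On the cube, $\mu_W$ has an unbounded density. Hence no bounded density, including the uniform one, avoids exponential amplification with $O(N)$ neurons.

### C. Regularity of the Hidden Layer Output Matrix

We now answer (Q3). Let $E_s(f)$ be the error of best uniform approximation of $f$ on $X$ by polynomials of degree at most $s$.

*Theorem 5:* Let $X\subset\mathbf R^d$ be a Hölder set and let $K\subset\mathbf R^{d+1}$ be regular. Draw $m=N$ inputs independently from $\mu_X$, and $n=N$ neurons independently from an equilibrium assignment on $K$. With probability at least $1-C\exp(-s^c)$, both of the following hold.

1) For every matrix $H'$ formed from any $m'\ge N$ inputs in $X$ and any $N$ neurons in $K$,
$$\sigma_{\min}(H)\ge\exp(-Cs^{1-c})\,\frac{\sigma_{\min}(H')}{\sqrt{m'}}.$$

2) For every $f\in C(X)$, the ELM trained on $y_j=f(x_j)$ satisfies
$$\|f-f_{\rm ELM}\|_{C(X)}\le\exp(Cs^{1-c})E_s(f).$$

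*Proof:* By Theorem 3, the Lebesgue constant $\Lambda_X$ of the inputs and the amplification factor $\Lambda_K$ of the neurons are both at most $\exp(Cs^{1-c})$. In particular, $H$ is invertible and $f_{\rm ELM}$ is the Lagrange interpolant of $f$. Its error is at most $(1+\Lambda_X)E_s(f)$, which proves 2).

For 1), assume that $\sigma_{\min}(H')>0$. Write $P=\sum_i\alpha_i\phi(\beta_i,\cdot)$ in the basis of the neurons of $H'$, with coefficients $\alpha'$. Then
$$\|\alpha\|_2\le\Lambda_K\sqrt N\,\|\alpha'\|_2$$
and
$$\sigma_{\min}(H')\|\alpha'\|_2\le\sqrt{m'}\,\|P\|_{C(X)}\le\sqrt{m'}\,\Lambda_X\|H\alpha\|_2.$$
Combining these inequalities proves 1). ∎

Part 1) is a comparison with the best design. It does not assert that the best design is well conditioned.

### D. Analytic Activation Functions

Interpolation in the hidden parameter extends the upper bound of Theorem 3 to other activations.

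*Corollary 1:* Let $W\subset\mathbf R^k$ be a convex body and let $1<R'<R$. Suppose that the real activation $\phi(\cdot,x)$ extends holomorphically to $\{V_W<\log R\}$ and is bounded there uniformly in $x\in X$. Draw $n=\binom{s+k}k$ parameters independently from $\mu_W$. Almost surely, for all large $s$, every FNN $\sum_la_l\phi(\beta_l',\cdot)$ with $\beta'_l\in W$ lies within uniform distance $(R')^{-s}\|a\|_1$ of an ELM network with
$$\|\alpha\|_1\le\exp(Cs^{1-c})\|a\|_1.$$

*Proof:* Apply Theorem 3 in dimension $k$ to $W\times\{1\}$, and put $\alpha_i=\sum_la_l\ell_i(\beta_l',1)$. Fix $R''\in(R',R)$. By the Bernstein–Walsh–Siciak theorem [26], $\phi(\cdot,x)$ is within $C(R'')^{-s}$ of a polynomial of degree at most $s$ on $W$. The uniform boundedness principle makes $C$ independent of $x$. The error is therefore at most $C(1+\Lambda)(R'')^{-s}\|a\|_1$, and $\Lambda\le\exp(Cs^{1-c})$. ∎

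The logistic, tanh, and Gaussian activations satisfy the hypothesis for some $R>1$.

## V. Conclusion

For polynomial activation, tame assignments, and regular parameter sets, we have replaced almost sure full rank by a quantitative law: 1) the potential of the assignment determines every Lagrange polynomial to leading exponential order; 2) it gives the exact exponential rate of the output weights needed to reproduce trained networks; and 3) the equilibrium assignment is the only one that makes this rate zero with the minimal number of neurons. On this scale, independent equilibrium neurons are as stable as the best designed ones.

These results concern representation and stability, and they do not change the statistical rates studied in [1]. Several questions remain open. What is the true order of $\log\Lambda$ at equilibrium when $d\ge2$? What is the exact rate below the threshold of Theorem 4 when $n/N\to\tau>1$? Does Theorem 2 persist, with an $o(s)$ error in (8), for potentials that are only continuous?
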